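# When Padding Is Necessary: Formula Evaluation with Unique-Hard Attention and One Recurrent Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill et al. (2026) showed that attention followed by Gated DeltaNet (GDN) can evaluate Boolean formulas with polynomially many padding tokens, and asked whether the padding can be removed. We prove that it cannot for a broad class of hybrids. These models have constantly many unique-hard attention heads, placed before or after one contiguous block of GDN or other non-expansive recurrent layers of constant state dimension. Positional encodings and feedforward maps are arbitrary. Recurrent states are polynomially bounded, and the answer must tolerate inverse-polynomial errors in reading them.

Even with $O(n)$ padding tokens, such a model needs $\Omega(\log n/(\log\log n)^2)$ recurrent layers to evaluate the complete AND–OR formula with $n$ leaves. The proof uses no complexity conjecture. The bound is nearly tight in both resources: on the same formulas, two layers suffice with $O(n^{1+\epsilon})$ padding, and $O(\log n/\log\log n)$ layers suffice with none.

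## 1 Introduction

Attention and linear recurrence can do more together than apart. Merrill et al. (2026) make this precise using Boolean formula evaluation, which is $\mathsf{NC}^1$-complete (Buss, 1987). Their attention layers write a permutation program (Barrington, 1989) onto blank padding tokens, and their GDN layers run it. The program is polynomially longer than the formula. They leave open whether a hybrid can do without this extra room.

Existing lower bounds do not address this question. The conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$ gives no direct obstruction, because one GDN layer already solves an $\mathsf{NC}^1$-complete problem. Unconditional bounds are known for deep transformers (Chen et al., 2024), hybrids (Ye et al., 2026), and linear RNNs (Zubić et al., 2026; Kozachinskiy et al., 2026), and Cooper et al. (2026) study the effect of layer order. Those bounds for composition and indexing rely on tables that are too large to pass between parts of the input. In a balanced formula of fixed shape, however, every contiguous stretch can be summarized in $O(\log n)$ bits.

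We give a negative answer for **one-block hybrids**, in which the recurrent layers are consecutive. This layout includes a single alternation in either order, as in the constructions of Merrill et al. Our bound assumes constantly many unique-hard attention heads, non-expansive recurrences of constant dimension, and tolerance to small errors in reading the state. To our knowledge, it is the first lower bound on the padding that hybrids with hard attention need for formula evaluation.

The proof identifies what padding supplies: room to read each leaf many times. With linear padding, we restrict the input so that attention copies each remaining leaf only a constant number of times. We then show that, at logarithmic precision, a recurrent layer working on these copies advances only $O((\log\log n)^2)$ levels up the formula, however the copies are ordered.

## 2 Model Overview

### 2.1 Architecture

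Each position $t\le N$ carries an activation $u_t$, initially a function of $t$ and its token. The answer is a function of the last activation. Activations may have any size, and all functions below may depend on the input length. Logarithms are base 2, and $\|\cdot\|$ is the Euclidean or operator norm.

> **Definition 1: Unique-Hard Attention (UHAT) Layer.** Position $t$ selects the $j\le t$ maximizing an arbitrary score $s(t,j,u_t,u_j)$, with ties broken by position. Its new activation is an arbitrary function of $(t,j,u_t,u_j)$.

A layer with several heads counts as several layers.

> **Definition 2: Non-Expansive Recurrent Layer.** At precision $p$, the layer updates a row vector $z_t\in\mathbb R^d$ by
> $$z_0=0,\qquad z_t=z_{t-1}A_t+b_t,\qquad \|A_t\|\le1,\qquad \|b_t\|\le2^p,$$
> where $(A_t,b_t)$ is an arbitrary function of $(t,u_t)$. The new activation is an arbitrary function of $(t,u_t,\hat z_t)$, where the *readout* $\hat z_t$ satisfies $\|\hat z_t-z_t\|\le2^{-p}$.

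A model solves a task *at precision $p$* if it is correct for every allowed choice of readouts. A *one-block hybrid* consists of UHAT layers, then recurrent layers, then UHAT layers. Either attention block may be empty.

**GDN Is Non-Expansive.** Its transitions are $\alpha_t(I-2\beta_tk_tk_t^\top)$, with $\|k_t\|=1$ and $\alpha_t,\beta_t\in[0,1]$ (Grazzi et al., 2025). Concatenating all state rows of all heads gives Definition 2. We allow the endpoints of $[0,1]$, as the swap construction of Merrill et al. does.

**What the Precision Model Covers.** Constructions whose states are exact $O(\log n)$-bit fixed-point numbers are covered with $p=O(\log n)$, since the feedforward map can round away readout errors. Constructions that compute by means of rounding errors, such as the parity construction of Petty et al. (2026), are not covered.

### 2.2 Task

Let $F_h$ be the complete binary formula of height $h$ whose levels alternate between $\wedge$ and $\vee$. It has $n=2^h$ leaves. The input is $F_h$ in Polish notation, with a bit at each leaf, followed by padding. Only the leaf bits vary, so a lower bound for this task also holds for general formula evaluation.

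## 3 Expressive Power of One-Block Hybrids

### 3.1 Background: Formulas and Bounded-Width Programs

Cleve (1991) shortened Barrington's programs for balanced formulas to length $O(n^{1+\epsilon})$, at a constant width depending on $\epsilon$. In the other direction, Barrington and Straubing (1995) used Ramsey theory to prove superlinear lower bounds for bounded-width programs. Theirs is the closest earlier technique. It concerns constantly many states and a fixed reading order. Our models choose the order from the input, distinguish polynomially many states, and feed one recurrence into another.

### 3.2 Linear Padding Is Not Enough

> **Theorem 1: Padding Lower Bound.** For all constants $a,c,d$ there is $\gamma>0$ such that the following holds for all large $n=2^h$ and all $p\ge\log n$. Suppose a one-block hybrid has at most $a$ UHAT layers on each side of $L$ non-expansive recurrent layers of state dimension $d$. If it evaluates $F_h$ at precision $p$ with at most $cn$ padding tokens, then
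> $$L\ge\gamma\,\frac{\log n}{(\log p)^2}.$$

*Proof Sketch.* A restriction in the style of Furst et al. (1984) and Hahn (2020) makes the first attention block local while preserving a formula of height $\Omega(h)$. We arrange that each subformula affects only a constant number of intervals of positions.

For a recurrent layer, we find a true and a false assignment to each small subformula whose state updates are close on these intervals. A Ramsey argument gives a small constant distance. To improve it, we use the fact that small perturbations interact only at second order, which also underlies the Solovay–Kitaev theorem (Dawson and Nielsen, 2006). After $O((\log p)^2)$ levels, the difference fits inside the readout error, and these subformulas become the leaves for the next layer.

If $L$ is too small, the last attention block is left with a formula of polynomial size, which it cannot evaluate. Appendix A gives the full proof. ∎

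In particular, constant depth fails whenever $\log p=o(\sqrt{\log n})$. The attention after the recurrence can be strengthened at the cost of a conjecture.

> **Corollary 1.1: Stronger Attention After the Recurrence.** Replace the second attention block in Theorem 1 by constant-depth, polynomial-size threshold circuits on binary encodings of the activations. Unless nonuniform $\mathsf{TC}^0=\mathsf{NC}^1$, every such family of models evaluating $F_h$ satisfies the bound for infinitely many $h$. If the first attention block is empty, both this statement and Theorem 1 hold with $n^c$ padding tokens.

These circuits include fixed-depth, log-precision transformers with averaging-hard or softmax attention (Merrill and Sabharwal, 2023).

### 3.3 Slightly More Padding or Depth Is Enough

> **Theorem 2: Nearly Matching Constructions.** In the model of Section 2, $F_h$ can be evaluated in either of the following ways.
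>
> 1. For each fixed $\epsilon>0$, by one UHAT layer followed by one GDN layer, with constant state dimension, constant precision, and $O(n^{1+\epsilon})$ padding.
> 2. For each integer $p\ge2$, by $\lceil h/\lfloor\log p\rfloor\rceil$ scalar GDN layers at precision $p$, with no attention or padding.

*Proof Sketch.* The first construction runs a version of Cleve's program. The second packs up to $p$ subformula values into one integer and evaluates $\lfloor\log p\rfloor$ levels in the feedforward map. Appendix B gives the details. ∎

At constant depth and logarithmic precision, the padding needed for $F_h$ is thus more than linear and at most $O(n^{1+\epsilon})$. Without padding, the optimal depth is determined up to a factor of $O(\log\log n)$.

### 3.4 Discussion: What Remains Open

Theorem 1 does not settle the question of Merrill et al. in full. It excludes growing state dimension, attention between recurrent layers, and averaging attention before the recurrence. Their padded construction uses the last of these.

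Averaging poses a concrete difficulty. One averaging head and an arbitrary feedforward map can give a position the value of a subformula with about $\log n$ leaves. Linear padding then leaves room to read each such value about $\log n$ times, which is beyond the reach of our Ramsey argument.

## 4 Conclusion

For fixed-size one-block hybrids with unique-hard attention and error-tolerant, log-precision GDN layers, formula evaluation requires superlinear padding. An exponent just above one suffices on the hard instances, provided that attention comes before the recurrence. Any fixed-size unpadded construction must use a feature outside this model.

## A Proofs: Linear Padding Is Not Enough

Constants may depend on $a,c,d$, and $n$ is sufficiently large. Unless stated otherwise, $N\le(c+2)n$. We may assume that each activation retains its input token.

### A.1 Subformulas and Regions

An *alternating tree* is a complete binary formula with alternating levels and either gate at the root.

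A nonempty set of incomparable nodes *induces* a formula: treat these nodes as variables, delete the maximal subtrees containing none of them, and contract unary gates. We can realize this formula by setting all leaves of each deleted subtree to 1 if its parent is $\wedge$, and to 0 if its parent is $\vee$. We call this *pruning*. It can be applied repeatedly.

Among the descendants at distance $2j$ from any node of an alternating tree, some $2^j$ induce an OR, and some $2^j$ induce an AND. To find them, keep both children at gates of the desired type and one child at the other gates.

> **Definition 3: Separated Activations.** An *embedding of height $k$* is a map $y\mapsto x(y)$ such that $F_h(x(y))=T(y)$, where $T$ is an alternating tree of height $k$. Activations are *$C$-separated* on the embedding if each node $v$ of $T$ has a *region* $R(v)$, a union of at most $C$ intervals of positions, such that:
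>
> 1. the regions of siblings are disjoint and lie in their parent's region;
> 2. activations in the region of leaf $i$ depend only on $y_i$;
> 3. activations outside all leaf regions are constant.

The *components* of a region are its maximal intervals.

### A.2 Limitations of the First Attention Block

A *restriction of density $\delta$* leaves at least $\delta n$ leaves *live* and fixes the others so that $F_h$ computes the formula induced by the live leaves.

**Lemma 1.** *Suppose that, under a restriction of density $\delta$, each input activation of a UHAT layer depends on at most $r\ge1$ live leaves. Then, under a further restriction of density $\delta'$, each output depends on at most $r'$ live leaves. The constants $\delta'>0$ and $r'$ depend only on $\delta,r,c$.*

*Proof.* **Gadgets.** Choose $w$ with $2^w>r$, and put $g=4^w$. Choose a multiple $h_0$ of $2w$ such that $(1-1/g)^{h_0/(2w)}<\delta/2$. At least a $\delta/2$ fraction of the nodes at height $h_0$ have at least a $\delta/2$ fraction of their leaves live.

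The subtree of each such node contains a node all of whose $g$ descendants at distance $2w$ contain live leaves. Otherwise, by induction on height, its live fraction would be at most $(1-1/g)^{h_0/(2w)}$. Keep one live leaf under each of these $g$ descendants, and prune the rest. This gives $G\ge\delta n/2^{h_0+1}$ disjoint subformulas, called *gadgets*. Each is an alternating tree of height $2w$.

A *reduction* of a gadget fixes all but one of its leaves so that the gadget equals the remaining leaf. Forcing a gadget to either value requires fixing at least $2^w>r$ leaves. Any assignment to at most $r$ leaves therefore leaves a nonconstant monotone function, and so extends to a reduction. A gadget has at most $g2^g$ reductions. After reducing gadgets, $F_h$ still computes the formula induced by the live leaves.

Choose a constant $Q\ge2rN/G$, and prune every gadget on which more than $Q$ activations depend. At least $G/2$ gadgets remain.

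**Preference Lists.** A *term* is a position $j$ together with an assignment to the live leaves on which $u_j$ depends. It determines $u_j$. For each term at position $t$, list all terms at positions $j\le t$ by decreasing score, respecting the tie rule. When the term at $t$ is satisfied, attention selects the first satisfied term of its list. There are at most $2^rN$ lists.

Reduce the gadgets independently and uniformly at random. A term is *forced* if the reductions fix all of its leaves to the required values. This has probability at least $q=(g2^g)^{-r}$.

A term shares a gadget with at most $rQ2^r$ other terms. Put $B=1+rQ2^r$. Among the first $i$ entries of a list, at least $i/B$ use pairwise disjoint sets of gadgets. Hence none of the first $i$ is forced with probability at most $(1-q)^{i/B}$.

Call a list entry *exposed* if no earlier entry is forced. For a large constant $i_0$, the expected number of exposed entries beyond rank $i_0$, summed over all lists, is at most
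$$2^rN\sum_{i\ge i_0}(1-q)^{i/B}\le\frac{G}{4r}.$$
Fix reductions attaining this bound, and prune every live leaf occurring in these entries. At least $G/4$ live leaves remain.

The first satisfied entry of a list is always exposed, and exposed entries beyond rank $i_0$ now have constant truth values. The selected term thus depends only on leaves in the first $i_0$ entries. Each position has at most $2^r$ lists, so $r'=r+2^rri_0$ suffices. ∎

**Lemma 2.** *There are constants $C$ and $\kappa>0$ such that the outputs of the first attention block are $C$-separated on an embedding of height $\lfloor\kappa h\rfloor$.*

*Proof.* Apply Lemma 1 to each layer, starting from $\delta=r=1$. We obtain constants $\delta,r$ for the whole block. Choose a constant integer $C\ge2rN/(\delta n)$, and prune the leaves on which more than $C$ activations depend. At least $\delta n/2$ remain.

Each remaining leaf shares an activation with at most $C(r-1)$ others. Greedy selection and pruning give a restriction of density $\delta_0=\delta/(2Cr)$ in which each activation depends on at most one live leaf. List the positions depending on leaf $i$ as $\pi_1(i),\ldots,\pi_C(i)$, with repetitions if needed. Different leaves have disjoint lists.

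We build the embedding from the root down. At each step we hold a node and a set of live leaves below it. Its density is the size of that set divided by the number of leaves below the node. To create a gate of a prescribed type, proceed as follows.

1. If some grandchild has less than half the current density, another has at least $7/6$ times the current density. Move to the latter and repeat.
2. Otherwise, choose two siblings among the children or grandchildren whose parent has the prescribed type. Each has at least half the current density.
3. For each pair $(s,s')\in\{1,\ldots,C\}^2$ in turn, take a median element of the $\pi_s$ values on the first set and of the $\pi_{s'}$ values on the second. These medians differ. Keep the lower half of the set with the smaller median and the upper half of the other, including the medians. The two ranges are now disjoint.

Continue from both siblings with the opposite gate type. After $k$ rounds, keep one leaf from each set and prune the rest.

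Steps 2 and 3 together lose a factor of at most $2^{C^2+1}$ in density, so the sets stay nonempty. Density never exceeds one, and $\log(7/6)>1/5$. Along any branch, Step 1 therefore makes at most
$$5\bigl(\log(1/\delta_0)+k(C^2+1)\bigr)$$
moves. Each move or branching descends at most two levels. For a small enough $\kappa$, there is room for $k=\lfloor\kappa h\rfloor$ rounds.

The chosen leaves induce an alternating tree. Define
$$R(v)=\bigcup_{s=1}^C\bigl[\min_i\pi_s(i),\ \max_i\pi_s(i)\bigr],$$
where $i$ ranges over the chosen leaves below $v$. Step 3 makes sibling regions disjoint. The other conditions of Definition 3 hold by construction. ∎

### A.3 Limitations of a Recurrent Layer

We start with orthogonal matrices, adapting the Ramsey method for bounded-width programs to a compact group.

**Lemma 3.** *Fix $C$, a dimension, and $\eta>0$, and let $m$ be sufficiently large. Let $U(x)$ be a product of orthogonal matrices, each constant or controlled by one bit of $x\in\{0,1\}^m$. If each bit controls at most $C$ factors, then some $x\ne\mathbf1$ satisfies $\|U(x)-U(\mathbf1)\|\le\eta$.*

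*Proof.* We may assume that every bit controls a factor. Let $U_f$ be factor $f$, and let $W_f$ be the product of the first $f$ factors on input $\mathbf1$. Then $U(x)U(\mathbf1)^{-1}$ is the ordered product of the matrices $W_{f-1}U_f(0)W_f^{-1}$ over factors whose bit is zero. For bit $i$, call these matrices $g_1(i),\ldots,g_r(i)$, and call their positions $\pi_1(i)<\cdots<\pi_r(i)$.

By compactness and pigeonhole on tuples of powers, there is a constant $\tau$ with the following property. Any $C$ orthogonal matrices have a common exponent $\nu\in\{1,\ldots,\tau\}$ that brings each within $\eta/(2C)$ of $I$.

Partition the orthogonal group into finitely many cells of diameter at most $\eta/(2C\tau)$. For large $m$, pigeonhole and Ramsey's theorem give a set $V$ of $\max(\tau,C+1)$ bits such that:

- all have the same $r$ and, for each $s$, the same cell for $g_s$;
- the relative order of the $2r$ positions of $i<i'$ is the same for every pair in $V$.

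For each $s<r$, one of three cases holds:

- *Split:* every $\pi_s$ position precedes every $\pi_{s+1}$ position.
- *Up:* $\pi_{s+1}(i)<\pi_s(i')$ for all $i<i'$.
- *Down:* $\pi_{s+1}(i')<\pi_s(i)$ for all $i<i'$.

Cut $1,\ldots,r$ into runs at the splits. All factors belonging to one run precede all factors belonging to the next. An up link makes both $\pi_s$ and $\pi_{s+1}$ increasing, and a down link makes both decreasing. Hence the links within a run are all of one kind.

In an up run $s,\ldots,s'$ with $s<s'$, any increasing sequence $i_0,i_1,\ldots$ in $V$ satisfies
$$\pi_{s'}(i_0)<\pi_{s'-1}(i_1)<\cdots<\pi_s(i_{s'-s}).$$
Since all pairs have the same order pattern, $\pi_{s'}(i)<\pi_s(i')$ for all $i<i'$. Down runs are symmetric. Thus, within each run, the factors occur one bit at a time.

Fix $i^*\in V$. For the $b$-th run $s,\ldots,s'$, put $w_b=g_s(i^*)\cdots g_{s'}(i^*)$. Take a common exponent $\nu$ for these matrices. Set $\nu$ bits of $V$ to zero and all other bits to one. Then $U(x)U(\mathbf1)^{-1}$ is within $\eta/2$ of $\prod_bw_b^\nu$, which is within $\eta/2$ of $I$. ∎

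Now fix $C$-separated activations. Suppose that $(t,u_t)$ determines a $D\times D$ contraction $M_t$. The product of the $M_t$ over a component of $R(v)$ depends only on the leaves below $v$.

Call $v$ *$\varepsilon$-confusable* if its leaves have two assignments, giving $v$ the values 0 and 1, whose products differ by at most $\varepsilon$ on every component of $R(v)$.

The next lemma passes from orthogonal matrices to contractions by locating a place where little norm is lost. A related split into preserved and decaying parts is used for quantum automata (Ambainis and Freivalds, 1998).

**Lemma 4.** *For every $\varepsilon>0$, there is $k_0=k_0(C,D,\varepsilon)$ such that every node of height $k_0$ is $\varepsilon$-confusable.*

*Proof.* Put $\eta=\varepsilon/(2\cdot4^C\sqrt D)$. Take a power of two $m$ large enough for Lemma 3 in dimension $CD$, and put $\ell=2Cm+1$. Then take a power of two $K$ so large that
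$$\zeta:=\sqrt{2CD\ell/K}\le\varepsilon/4^{C+1}.$$
Let $v$ have height $k_0=2\log K+2+2\log m$. Prune its subtree to
$$\bigvee_{i=1}^K(x_i\wedge x_i'),$$
where each node $x_i,x_i'$ is in turn pruned to an AND of $m$ leaves.

**Replacing Contractions by Orthogonal Matrices.** Consider one of these $2K$ nodes and a component $J$ of its region. Merge each leaf component and each constant stretch into one factor. The product over $J$ then has at most $\ell$ factors. Write each factor in polar form $PO$, with $0\preceq P\preceq I$ and $O$ orthogonal. Let $U_J$ be the product of the orthogonal parts.

Apply Lemma 3 to the block-diagonal matrix formed by the $U_J$ of this node, adding identity blocks if needed. It supplies an assignment of value 0, which we pair with the all-ones assignment of value 1. Restrict the node to these two assignments. Write $A_J^b$ and $U_J^b$ for the actual and orthogonal products at value $b$. Then $\|U_J^0-U_J^1\|\le\eta$.

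For every matrix $X$, the Frobenius norm satisfies
$$\|XA_J^b-XU_J^b\|_F^2\le\ell\bigl(\|X\|_F^2-\|XA_J^b\|_F^2\bigr).\tag{1}$$
For a single factor, $(I-P)^2\preceq I-P^2$ gives this inequality with coefficient 1. For factors $A_1,A_2,\ldots$ with orthogonal parts $O_1,O_2,\ldots$, expand the difference as
$$\sum_jXA_1\cdots A_{j-1}(A_j-O_j)O_{j+1}O_{j+2}\cdots.$$
Apply the single-factor bound to each term and use Cauchy–Schwarz. The losses of squared norm telescope, giving (1).

**Finding a Pair with Little Loss.** On each component of $R(v)$, follow the running product starting from $I$. Its squared Frobenius norm starts at $D$ and never increases. The total loss over all components is at most $CD$.

Set each pair $(x_i,x_i')$ independently to $01$ or $10$, with equal probabilities. Regions of different pairs are disjoint. For some $i$, the expected loss inside $R(x_i)\cup R(x_i')$ is therefore at most $CD/K$. We can fix the other pairs so that this loss is at most $2CD/K$ for both settings of pair $i$. On these two trajectories, (1) bounds the distance between the actual and orthogonal updates by $\zeta$ at each component of the pair's regions.

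**Comparing Three Trajectories.** Set pair $i$ to $01$, $10$, or $11$. Within a component of $R(v)$, let $\rho$ be the largest Frobenius distance among the three running products. Initially $\rho=0$, and it cannot increase outside the pair's regions.

After a component of $R(x_i)$, trajectories $01$ and $10$ are at distance at most $\rho+\eta\sqrt D+2\zeta$. Trajectories $10$ and $11$ apply the same contraction there, so their distance stays at most $\rho$. The new maximum is thus at most $2\rho+\eta\sqrt D+2\zeta$. Components of $R(x_i')$ are symmetric.

There are at most $2C$ such components, so at the end
$$\rho\le4^C(\eta\sqrt D+2\zeta)\le\varepsilon.$$
Setting $11$ gives $v$ the value 1, and setting $01$ gives it the value 0. ∎

The height in Lemma 4 grows very quickly with $1/\varepsilon$. We use it only for a constant $\varepsilon$, and then amplify.

**Lemma 5.** *There is $\varepsilon_0=\varepsilon_0(C,D)\in(0,1/4)$ such that, for every $\varepsilon\le\varepsilon_0$, some integer $k'=O(\log\log(1/\varepsilon))$ has the following property. If all nodes of height $k$ are $\varepsilon$-confusable, then all nodes of height $k+k'$ are $\varepsilon^{3/2}$-confusable.*

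*Proof.* Let $K$ be the least power of two exceeding $CD^2\log(3D/\varepsilon^2)$, and put $k'=2\log K+2$. Prune a node $v$ of height $k+k'$ to
$$\bigvee_{i=1}^K(x_i\wedge s_i),$$
where $x_i$ and $s_i$ have height $k$. Restrict each of these nodes to its two confusable assignments.

Let $M(x,s)$ be the block-diagonal matrix of products over the components of $R(v)$. It is a product of contractions. Each variable controls at most $C$ factors and changes each by at most $\varepsilon$.

The diagonal blocks of $M(x,0)$ have at most $CD^2$ entries, all in $[-1,1]$. Divide this range into at most $3D/\varepsilon^2$ intervals of length at most $\varepsilon^2/D$. By pigeonhole, there are $x\ne x'$ with
$$\|M(x,0)-M(x',0)\|\le\varepsilon^2.$$
After swapping them if necessary, choose $i$ with $x_i=1$ and $x_i'=0$. Let $e_i$ be the $i$-th unit vector.

The difference $M(x,e_i)-M(x,0)$ telescopes into at most $C$ terms $P(x)EQ(x)$. Here $P$ and $Q$ are products of contractions, while $E$ is independent of $x$ and has norm at most $\varepsilon$. Replacing $x$ by $x'$ changes at most $CK$ factors, so it changes each term by at most $CK\varepsilon^2$. Hence
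$$\|M(x,e_i)-M(x',e_i)\|\le(1+C^2K)\varepsilon^2.$$
Since $K=O(\log(1/\varepsilon))$, this is at most $\varepsilon^{3/2}$ when $\varepsilon_0$ is small enough. The assignments $(x,e_i)$ and $(x',e_i)$ give $v$ the values 1 and 0. ∎

**Lemma 6.** *Let $N\le n^{O(1)}$ and $p\ge\log n$. There is $\Delta=O((\log p)^2)$ with the following property. If a recurrent layer's inputs are $C$-separated on an embedding of height $k\ge\Delta$, then, for some allowed readouts, its outputs are $C$-separated on a further embedding of height $k-\Delta$.*

*Proof.* Put $D=d+1$, $\lambda=2^{-p}/N$, and $\theta=(1+1/N)^{-1}$. The matrices
$$M_t=\theta\begin{pmatrix}A_t&0\\ \lambda b_t&1\end{pmatrix}$$
are contractions, and
$$(0,1)M_1\cdots M_t=\theta^t(\lambda z_t,1),\qquad\theta^t\ge1/3.$$

Let $\varepsilon=2^{-2p}/(3N^2)$, so that $\log(1/\varepsilon)=O(p)$. Apply Lemma 4 at $\varepsilon_0$, and then apply Lemma 5 until the distance is at most $\varepsilon$. This takes $O(\log p)$ applications, each adding $O(\log p)$ levels. All nodes at some height $\Delta=O((\log p)^2)$ are therefore $\varepsilon$-confusable.

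Restrict each of these nodes to its two assignments and treat it as a leaf, keeping its region. For an assignment $y$ to the new leaves, let $y^{(t)}$ set all variables to zero except the one, if any, whose region contains $t$.

The products $M_1\cdots M_t$ under $y$ and $y^{(t)}$ differ only on complete components belonging to other variables. There are at most $N$ of these, so the products differ by at most $N\varepsilon$. It follows that
$$\|z_t(y)-z_t(y^{(t)})\|\le3N\varepsilon/\lambda=2^{-p}.$$
Thus $\hat z_t=z_t(y^{(t)})$ is an allowed readout. Both $u_t$ and $\hat z_t$ depend only on the variable whose region contains $t$, and are constant if there is none. The same holds for the output. ∎

### A.4 Main Results

*Proof of Theorem 1.* Lemma 2 gives an embedding of height $k=\lfloor\kappa h\rfloor$. Suppose that $L\Delta\le k/2$. Apply Lemma 6 to each recurrent layer in turn, keeping the readouts already chosen. We obtain an embedding with a tree $T$ of height $k^*\ge k/2$, on which each activation entering the last block depends on at most one variable. The readouts are allowed, so the model outputs $T(y)$.

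We convert the last block to a circuit, following Hao et al. (2022). If every position has at most $V$ possible activations before a UHAT layer, it has at most $NV^2$ afterward. Initially $V\le2$, so these counts remain polynomial in $n$.

Use one wire for each possible activation at each position. The event that $t$ has activation $u$ and selects $j$ with activation $u'$ is the AND of those two wires and the negated wires of all preferred candidates. Each new wire is an OR of such events. Thus $T$ has an AND/OR/NOT circuit of constant depth and size $n^{O(1)}$.

Substituting literals into $T$ gives the parity of $m=2^{\lfloor k^*/2\rfloor}=n^{\Omega(1)}$ bits, using two levels for each binary XOR. Håstad (1986) proved that parity circuits of fixed depth $j\ge2$ have size $2^{\Omega(m^{1/(j-1)})}$. This is a contradiction. Hence
$$L>\frac{k}{2\Delta}=\Omega\!\left(\frac{\log n}{(\log p)^2}\right).\qquad∎$$

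*Proof of Corollary 1.1.* Suppose that the bound fails for all large $h$. In the preceding proof, each bit encoding an activation that enters the last block is a constant or a literal. So alternating trees of height $\Omega(h)$ have constant-depth threshold circuits of size $2^{O(h)}$. Every fan-in-two AND/OR formula of depth $j$ over literals is obtained by substitution into an alternating tree of height $2j$. Thus nonuniform $\mathsf{NC}^1\subseteq\mathsf{TC}^0$.

If the first attention block is empty, the inputs are already 1-separated on $F_h$: let $R(v)$ run from the first leaf of $v$ to its last. Lemmas 1 and 2 are then unnecessary, and the rest of the proof requires only $N\le n^{O(1)}$. ∎

## B Proofs: Slightly More Padding or Depth Is Enough

*Proof of Theorem 2(1).* We first derive the form of Cleve's bound that we need. Fix $j\ge2/\epsilon$ and put $m=2^j$. Let $Z$ be the finite set of triples $(\phi,z,b)$, where $\phi:\{0,1\}^m\to\{0,1\}$ and $z,b$ are bits.

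For a subformula $v$, we build a product of permutations of $Z$, each controlled by one leaf. The product equals a prescribed fixed-point-free involution if $v=1$, and the identity if $v=0$. All such involutions are conjugate, so it suffices to build the product for any one of them. A leaf needs one factor.

Suppose that $v=f(x_1,\ldots,x_m)$, where the $x_i$ lie $j$ levels below $v$. At the root there may be fewer levels, and we set unused inputs to zero. Let $\iota_i$ flip $b$ and replace $\phi(\cdot)$ by $\phi(\cdot\oplus e_i)$. This is a fixed-point-free involution, so by induction we can apply $\iota_i^{x_i}$.

Let $P$ apply all the $\iota_i^{x_i}$, XOR the table of $f$ into $\phi$, and apply all the $\iota_i^{x_i}$ again. Its net effect is to XOR $f(\cdot\oplus x)$ into $\phi$. Let $Q$ XOR $\phi(0)$ into $z$. The sequence $Q,P,Q,P$ restores $\phi$ and $b$, and XORs $f(x)$ into $z$. It calls each subprogram four times.

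After merging constant permutations into their neighbors, the program for $F_h$ has at most $n4^{\lceil h/j\rceil}\le4n^{1+\epsilon}$ factors. Write each factor as $|Z|$ swaps or identities, and assign one padding token to each. The UHAT layer fetches the leaf controlling that token.

One additional token writes a one-hot vector on $Z$ into the GDN state. A swap of $\omega$ and $\omega'$ uses $\alpha=\beta=1$ and key $(e_\omega-e_{\omega'})/\sqrt2$. An identity uses $\alpha=1$ and $\beta=0$. The final one-hot state reveals whether $z$ was flipped, and it can be decoded at precision $p=2$. ∎

*Proof of Theorem 2(2).* Each layer evaluates the next $j=\lfloor\log p\rfloor$ levels, or all remaining levels if there are fewer. For each subformula being evaluated, its at most $2^j\le p$ input values are available at known positions within its span.

Use a scalar state with $\beta=0$. Reset it with $\alpha=0$ at the start of the span, and use $\alpha=1$ elsewhere. Add the $i$-th input value with weight $2^{i-1}$. At the end of the span, rounding the readout recovers all the input values, and the feedforward map evaluates the subformula. After $\lceil h/j\rceil$ layers, the last token holds the value of $F_h$. ∎
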